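\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A note on proving inequalities for the tangent function\\ by comparison of coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banjac, Makragi\'c and Male\v{s}evi\'c gave a chain of four inequalities for $\tan x/x$ on $(0,\pi/2)$, with a computer-assisted proof. We show that, in the variable $t=4x^2/\pi^2$, three of these inequalities hold coefficient by coefficient, while the fourth is evident. The proof uses Euler's partial fraction expansion of the tangent, and the only numerical fact it needs is $\pi^2<10$.
\end{abstract}

This note gives a short proof of Theorem 2.7 of the article \cite{BMM}, the result to which the whole Appendix of that article is devoted.

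\section{Mathematical background of the comparison of coefficients}

Let $0<x<\pi/2$ and put
\[
t=\frac{4x^2}{\pi^2}\in(0,1),\qquad \alpha=\frac{\pi^2}{12},
\]
so that $x^2=3\alpha t$ and $\pi^2-4x^2=\pi^2(1-t)$. We compare convergent power series in $t$ in the obvious way: if $a_n\le b_n$ for all $n$, with strict inequality for some $n$, then $\sum a_nt^n<\sum b_nt^n$.

The coefficients of $\tan x/x$ come from Euler's expansion \cite[1.421.1]{GR}, which in this notation reads
\begin{equation}\label{Euler}
\frac{\tan x}{x}=\frac{8}{\pi^2}\sum_{k=1,3,5,\dots}\frac{1}{k^2-t}.
\end{equation}

\begin{proposition}\label{Prop}
For $0<x<\pi/2$ we have $\tan x/x=\sum_{n\ge0}c_nt^n$, where
\[
c_0=1,\qquad c_1=\alpha,\qquad \frac{8}{\pi^2}<c_n<\alpha\quad(n\ge2).
\]
\end{proposition}

\noindent{\bf Proof.}
Expand each term of (\ref{Euler}) in a geometric series. All terms are positive, so the sums may be interchanged, and
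\[
c_n=\frac{8}{\pi^2}\left(1+\frac{1}{3^{2n+2}}+\frac{1}{5^{2n+2}}+\cdots\right).
\]
This sequence decreases strictly and stays above $8/\pi^2$. Its first two terms are given by $\tan x/x=1+x^2/3+\cdots=1+\alpha t+\cdots$. $\Box$

\medskip
These facts are known. The bounds for $c_n$ were stated, as bounds for the Bernoulli numbers, by Ge \cite{Ge}. The power series of the tangent was used in the same circle of problems by Zhu and Hua \cite{ZH}, and the expansion (\ref{Euler}) by Aharonov and Elias \cite{AE} and by Chen and Paris \cite{CP}.

\section{An application of the comparison to inequalities of Becker--Stark type}

Becker and Stark \cite{BS} proved that $8<(\pi^2-4x^2)\tan x/x<\pi^2$ on $(0,\pi/2)$. Chen and Cheung \cite{CC} gave the variant $(1-t)^{-\alpha}<\tan x/x<(1-t)^{-1}$. The following theorem inserts a rational function on each side of it.

\begin{theorem}[{\cite[Theorem 2.7]{BMM}}]\label{Main}
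Let $\alpha=\pi^2/12$ and $\beta=1$. Then every $x\in(0,\pi/2)$ satisfies
\begin{equation}\label{Lower}
\left(\frac{\pi^2}{\pi^2-4x^2}\right)^{\alpha}
<\frac{\left(\frac{\pi^2}{18}-\frac23\right)x^4+\left(\frac{\pi^2}{3}-4\right)x^2+\pi^2}{\pi^2-4x^2}
<\frac{\tan x}{x}
\end{equation}
and
\begin{equation}\label{Upper}
\frac{\tan x}{x}
<\frac{-\frac{1}{\pi^2}x^6+\frac12x^4-\frac{\pi^2}{16}x^2+\pi^2}{\pi^2-4x^2}
<\left(\frac{\pi^2}{\pi^2-4x^2}\right)^{\beta}.
\end{equation}
\end{theorem}

\noindent{\bf Proof.}
Write the assertion as $f_1<f_2<f_3<f_4<f_5$, with $f_3=\tan x/x$. Put $\gamma=\alpha(\alpha+1)/2$ and $\delta=\pi^2/64$. From $\pi^2<10$ we get
\begin{equation}\label{Num}
\alpha<\frac56<\frac{27}{32}<1-\delta,
\qquad
\gamma<\frac{55}{72}<\frac45<\frac{8}{\pi^2}.
\end{equation}
The substitution $x^2=\pi^2t/4$ gives
\begin{align*}
f_1&=(1-t)^{-\alpha}=\sum_{n\ge0}b_nt^n,
\qquad b_n=\frac{\alpha(\alpha+1)\cdots(\alpha+n-1)}{n!},\\
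f_2&=\frac{1+(\alpha-1)t+\frac12\alpha(\alpha-1)t^2}{1-t}
=1+\alpha t+\frac{\gamma t^2}{1-t},\\
f_4&=\frac{1-\delta t+2\delta t^2-\delta t^3}{1-t}
=\frac{1}{1-t}-\delta t(1-t).
\end{align*}
Together with Proposition \ref{Prop}, this yields the table of coefficients
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
 & \;t^0\; & t^1 & t^2 & t^n\ (n\ge3)\\ \hline
f_1 & 1 & \alpha & \gamma & b_n\\
f_2 & 1 & \alpha & \gamma & \gamma\\
f_3 & 1 & \alpha & c_2 & c_n\\
f_4 & 1 & 1-\delta & 1+\delta & 1
\end{array}
\]

\noindent{\boldmath $1^0$}
$f_1<f_2$, because $b_{n+1}/b_n=(n+\alpha)/(n+1)<1$, so $b_n<b_2=\gamma$ for $n\ge3$.

\smallskip\noindent{\boldmath $2^0$}
$f_2<f_3$, because $\gamma<8/\pi^2<c_n$ for $n\ge2$.

\smallskip\noindent{\boldmath $3^0$}
$f_3<f_4$, because $c_n\le\alpha<1-\delta$ for $n\ge1$.

\smallskip\noindent{\boldmath $4^0$}
$f_4<f_5$, because $f_5=1/(1-t)$, so $f_5-f_4=\delta t(1-t)>0$. $\Box$

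\begin{remark}\rm
Step $4^0$ is the same as in \cite{BMM}. For each of $2^0$ and $3^0$, that article splits the interval in two and replaces the sine and cosine by Maclaurin polynomials. The resulting four polynomials have degrees $9$, $10$, $13$ and $9$, and their signs are found with the help of numerical factorizations in {\sf Matlab}.

For $1^0$, it appeals to the convexity of $f_1$ and $f_2$ and to their behaviour at the two end-points. Those properties alone do not imply the inequality. They persist when $f_1$ is replaced on $1\le x\le v$ by its chord, whose value at $x=3/2$ tends to infinity as $v\to\pi/2$. Thus the table also supplies a missing step.
\end{remark}

\begin{remark}\rm
The closest earlier argument, and the shortest one for $f_2<f_3<f_4$ that we know of, is due to Chen and Paris \cite[(2.9)--(2.11)]{CP}. From (\ref{Euler}) they derive a series for the Maclaurin remainder of the tangent, separate its first term, and bound the rest by its values at the end-points. The evaluations
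\[
\sum_{k\ge2}\frac{1}{(2k-1)^4}=\frac{\pi^4}{96}-1,
\qquad
\sum_{k\ge2}\frac{1}{k(k-1)(2k-1)^2}=5-\frac{\pi^2}{2}
\]
then give two rational bounds which are sharper than $f_2$ and $f_4$. To obtain Theorem \ref{Main} in that way, one must still carry out the comparisons with $f_2$ and $f_4$, which are stated there without details, and prove $f_1<f_2$ separately.

The proof above starts from the same expansion, but needs no remainder formula, no evaluation of such sums and no intermediate bounds. Its point is that $f_2$ is the binomial series of $f_1$ with the coefficients held constant from $t^2$ on. For this reason one table settles $1^0$, $2^0$ and $3^0$ together.
\end{remark}

\begin{remark}\rm
Proposition \ref{Prop} also shows that the exponents are best possible, as found in \cite{CC}. If $a>\alpha$, then $(1-t)^{-a}-f_3=(a-\alpha)t+O(t^2)$ is positive for small $t$. If $b<1$, then $f_3>\frac{8}{\pi^2}(1-t)^{-1}>(1-t)^{-b}$ for $t$ near $1$.
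\end{remark}

The proof of Theorem \ref{Main} does not depend on the Appendix. There we show that even (\ref{Euler}) can be avoided, at the price of a short calculation.

\section*{The Appendix}

Only steps $2^0$ and $3^0$ used (\ref{Euler}). We prove them again by the classical device of comparison with the equation $y'=1+y^2$. For $\lambda\in\{\gamma,\alpha\}$ put
\[
r_\lambda=1+\alpha t+\frac{\lambda t^2}{1-t}.
\]
Then $r_\gamma=f_2$. Moreover $r_\alpha<f_4$, since $r_\alpha$ has the coefficients $1,\alpha,\alpha,\dots$ and $\alpha<1-\delta$. So it suffices to prove $r_\gamma<f_3<r_\alpha$. The second of these inequalities is due to Zhu and Hua \cite{ZH}.

Let $R(x)=x\,r_\lambda$ and $D(x)=\arctan R(x)-x$. The function $D$ has the sign of $r_\lambda-f_3$ and tends to $0$ at both ends of $(0,\pi/2)$. We have
\[
R'(x)=1+3\alpha t+\frac{\lambda t^2(5-3t)}{(1-t)^2},
\qquad R^2=3\alpha t\,r_\lambda^2,
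\]
and therefore
\[
(1+R^2)D'=\frac{\lambda t^2(5-3t)}{(1-t)^2}-3\alpha t\,(r_\lambda-1)(r_\lambda+1)
=\frac{t^2\,Q(t)}{(1-t)^2},
\]
where, with $d=\alpha-\lambda\ge0$,
\[
Q(t)=\lambda(5-3t)-3\alpha(\alpha-dt)\bigl(2-(2-\alpha)t-dt^2\bigr).
\]
By Rolle's theorem, $Q(t_0)=0$ for some $t_0\in(0,1)$.

\medskip\noindent{\boldmath $a)$}
Let $\lambda=\alpha$. Then $Q$ is linear, and $Q(0)=\alpha(5-6\alpha)>0$ by (\ref{Num}). So $Q$ is positive on $(0,t_0)$ and negative on $(t_0,1)$. Hence $D$ first increases and then decreases, which gives $D>0$ and $f_3<r_\alpha$.

\medskip\noindent{\boldmath $b)$}
Let $\lambda=\gamma$. Then $Q''(t)=-6\alpha d\,(2-2\alpha+3dt)<0$ on $[0,1]$. Also $Q(1)=\gamma(2-3\alpha\gamma)>0$, because $3\alpha\gamma<3\cdot\frac56\cdot\frac45=2$ by (\ref{Num}). By concavity, $Q$ is negative on $(0,t_0)$ and positive on $(t_0,1)$. Hence $D$ first decreases and then increases, which gives $D<0$ and $r_\gamma<f_3$. $\Box$

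\end{document}
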